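# Smoothness on Average Suffices: $O(1/n)$ Generalization Error of Stochastic Gradient Descent in Non-smooth Non-convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard $O(1/n)$ stability bound for stochastic gradient descent (SGD) on non-convex losses requires every example to have a Lipschitz gradient. This excludes ReLU networks. We prove that it is enough for the gradient to be Lipschitz on average, meaning that its expected oscillation over a set is at most $\Lambda$ times the diameter of the set. Multi-pass SGD with step sizes summing to $\tau$ then has generalization error $O(\tau e^{\Lambda\tau}/n)$, for every batch size. The gradient may jump, and so may the loss in which the error is measured. The bound contains no dimension, covering number, injected noise or flatness term, and it is optimal up to a factor $2(1+\Lambda\tau)$. When the population risk is sufficiently smooth, we also find the exact coefficient of $1/n$, with a dimension-free $O(n^{-3/2})$ remainder. The upper bound covers clipped SGD. It also covers ReLU networks of any depth and width whose pre-activations do not concentrate at zero, including their classification error. For two-layer networks on smoothed inputs we verify this hypothesis for the hidden units.

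**Keywords:** Generalization error, Stochastic gradient descent, Algorithmic stability, Non-smooth loss, ReLU network

## 1 Introduction

Let $S=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $\mu$ on a space $\mathcal X$, and let $f:\mathcal X\times\mathbb R^d\to\mathbb R$ be a loss. With $X\sim\mu$ independent of $S$, the empirical and population risks are
$$R_S(\theta)=\frac1n\sum_{i=1}^n f(X_i,\theta),\qquad R(\theta)=\mathbb E f(X,\theta).$$
An algorithm that returns $\theta_S$ has generalization error
$$ge=\mathbb E\big[R(\theta_S)-R_S(\theta_S)\big].\tag{1}$$

We study (1) for mini-batch SGD when $f$ is neither convex nor smooth. ReLU networks are the main example. Their gradients jump whenever a neuron switches on or off, so changing one observation can set off a cascade of switches on the others. A fresh example is unlikely to lie near a switch. A training example has helped to determine where the switches are, so the same reasoning does not apply to it. We show that this dependence costs very little.

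### 1.1 Literature Review

Hardt et al. (2016) bounded $ge$ for SGD through algorithmic stability (Bousquet and Elisseeff, 2002). Suppose that each loss is $L$-Lipschitz and $\Lambda$-smooth, and that any two gradients differ by at most $G$. Their growth recursion gives
$$|ge|\le \frac{LG}{n}\sum_{s}\eta_s\prod_{t>s}(1+\Lambda\eta_t),\tag{2}$$
where $\eta_t$ are the step sizes. For convex losses, Lei and Ying (2020) and Bassily et al. (2020) removed smoothness at the cost of a term $(\sum_t\eta_t^2)^{1/2}$. This term does not decrease with $n$, and it is unavoidable in the worst case (Bassily et al., 2020; Amir et al., 2021).

For neural networks, Richards and Kuzborskij (2021), Lei et al. (2022) and Taheri and Thrampoulidis (2024) proved stability with smooth activations and sufficient width. The first of these papers leaves the ReLU case open. Ma et al. (2026) allow gradients that are uniformly close to Lipschitz ones. The approximation error enters their bound, and for a ReLU it is of the order of the jump.

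A second line of work perturbs the iterates by Gaussian noise in the analysis only (Neu et al., 2021; Wang and Mao, 2022; Peng et al., 2026). Its bounds are the sum of a trajectory term and a flatness term. After tuning the noise, Wang and Mao obtain the rate $n^{-1/3}$, with polynomial dependence on training time.

When noise is actually injected, a rate of $1/n$ holds without smoothness (Mou et al., 2018). Xiong et al. (2025) set out to transfer that rate to plain SGD on bounded losses, using noise that does not accumulate. They assume no Lipschitz gradient and control curvature only in expectation. They state an $O(1/n)$ trajectory term and an overall rate $O(n^{-2/3})$. Theorem 5(c) shows that their statements need a further hypothesis. Their question, whether curvature in expectation can give fast rates, is our starting point.

Several ingredients come from earlier work:

- Our oscillation condition is a version of the one Huber (1967) used for non-smooth M-estimators. He combined it with a covering argument in fixed dimension.
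- Conditioning on the sample outside a subset follows Negrea et al. (2019) and Xiong et al. (2025).
- Leave-one-out trajectories are a standard tool for smooth gradient descent (Ma et al., 2020).
- Lacker (2023) used a hierarchy linking $k$ particles to $k+1$ particles to obtain sharp rates for mean-field diffusions.

We know of no earlier argument that obtains $O(1/n)$ stability from Huber's condition without a complexity assumption.

### 1.2 Contributions and organization of the paper

We make four contributions. First, we prove (2), up to a factor $1+\Lambda\sum_t\eta_t$, when $L$ and $\Lambda$ are only constants on average. Second, we compute $ge$ to first order, and find that it depends on the Hessian of the population risk but not on the batch size. Third, we show that the upper bound is nearly attained, and that it fails under the usual pairwise notion of mean-square smoothness. Fourth, we apply it to ReLU networks with no lower bound on the width.

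Section 2 states the general results. Section 3 treats clipped SGD, Section 4 treats networks, and Section 5 concludes. The proofs are in Section 6.

## 2 Main Results

### 2.1 Updating Rules

Split the parameter into blocks $\theta=(\theta^c)_c$ with weights $\pi_c>0$. We measure a set $\mathcal A\subset\mathbb R^d$ by
$$\nu(\mathcal A)=\sum_c\pi_c\sup_{\theta,\theta'\in\mathcal A}\|\theta^c-\theta'^c\|.$$
In the *Euclidean case* there is one block of weight one, and $\nu$ is the diameter. Several blocks are needed only in Section 4.

Let $\Theta$ be a product of closed convex sets, one for each block, and let $\Pi$ be the projection onto it. The choice $\Theta=\mathbb R^d$ is allowed. From a fixed $\theta_0\in\Theta$, SGD computes
$$\theta_t=\Pi\Big(\theta_{t-1}-\sum_{j=1}^n w_{tj}\,g(X_j,\theta_{t-1})\Big),\qquad w_{tj}=\frac{\eta_t}{b}\mathbf 1\{j\in M_t\},\qquad t=1,\dots,T,\tag{3}$$
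and returns $\theta_T$. The batches $M_t\subset\{1,\dots,n\}$ have size $b$ and are independent of $S$. The field $g$ need not be the gradient of $f$. For example, $g$ may come from backpropagation on the logistic loss while $f$ is the 0–1 loss.

Put $\tau=\sum_t\eta_t$. We call a random schedule *spread* if
$$\mathbb E|M_s\cap M_t|\le b^2/n\qquad\text{for all }s\ne t.$$
Independent uniform batches, random reshuffling and full-batch descent are all spread.

For a fixed schedule, put $\gamma=\max_j\sum_t w_{tj}$. Always $\gamma\ge\tau/n$. Equality holds for full-batch descent, and for whole epochs with a step size that is constant within each epoch.

Throughout, $\mathcal X$ is a standard Borel space, $f$ and $g$ are Borel, and $f(X,\theta_0)$ is integrable. Parameter sets are taken to be analytic, so the suprema below are universally measurable.

### 2.2 $ge$ and Reachable Sets

For $J\subset\{1,\dots,n\}$, consider all the iterates that can be produced by changing the observations in $J$ arbitrarily:
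$$\mathcal A_t(J)=\{\theta_t(S'):S'\in\mathcal X^n,\ S'_{J^c}=S_{J^c}\},\qquad D_t(J)=\nu(\mathcal A_t(J)).$$
Given the schedule, this set contains $\theta_t$, increases with $J$, and depends only on $S_{J^c}$.

Let $\theta_t^{(i)}$ be the iterate obtained when $X_i$ is replaced by an independent copy. It has the same law as $\theta_t$ and is independent of $X_i$. Therefore
$$ge=\frac1n\sum_{i=1}^n\mathbb E\big[f(X_i,\theta_T^{(i)})-f(X_i,\theta_T)\big].\tag{4}$$
Both parameters in the $i$th term belong to $\mathcal A_T(\{i\})$, a set that is independent of $X_i$.

### 2.3 Upper Bound of $ge$ under Smoothness on Average

Let $\Theta_0\subset\Theta$ be a Borel set that contains $\theta_0,\dots,\theta_T$ almost surely. One may take $\Theta_0=\Theta$. Call $\mathcal A\subset\Theta$ *admissible* if it meets $\Theta_0$, and write $g(x,\mathcal A)=\{g(x,\theta):\theta\in\mathcal A\}$.

**Condition 1.1.** $\nu(g(\mathcal X\times\Theta))\le G$.

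**Condition 1.2.** $\mathbb E\,\nu(g(X,\mathcal A))\le\Lambda\,\nu(\mathcal A)$ for every admissible $\mathcal A$.

**Condition 1.3.** $\mathbb E\,\mathrm{diam}\,f(X,\mathcal A)\le L\,\nu(\mathcal A)$ for every admissible $\mathcal A$.

**Remark 1.** Conditions 1.2 and 1.3 involve only a fixed set and a fresh example. They hold for smooth Lipschitz losses, and they also allow jumps. For instance, let $\|x\|\le1$ and $\theta^0\in\mathcal A$. The function $\mathbf 1\{\langle\theta,x\rangle>0\}$ is constant on $\mathcal A$ unless $|\langle\theta^0,x\rangle|\le\mathrm{diam}\,\mathcal A$. If $\langle\theta^0,x\rangle$ has a bounded density, this event has probability $O(\mathrm{diam}\,\mathcal A)$.

**Theorem 1.** *Under Conditions 1.1–1.3, for every spread schedule,*
$$|ge|\le\frac Ln\sum_{i=1}^n\mathbb E D_T(\{i\})\le\frac{LG\,\Psi}{n},\qquad \Psi=\sum_{s=1}^T\eta_s\prod_{t\ne s}(1+\Lambda\eta_t)\le\tau e^{\Lambda\tau}.\tag{5}$$

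**Remark 2.** The only difference from (2) is that the product runs over $t\neq s$ instead of $t>s$. With $P=\prod_t(1+\Lambda\eta_t)$, the sum in (2) equals $(P-1)/\Lambda\ge\tau$. Hence
$$\Psi\le\tau+\tau(P-1)\le(1+\Lambda\tau)\,\frac{P-1}{\Lambda}.\tag{6}$$

The proof is in Section 6.2, and the idea is as follows. The growth of $D_t(J)$ is driven by the oscillation of $g(X_j,\cdot)$ over $\mathcal A_t(J)$, for $j\notin J$. Condition 1.2 does not apply, because this set depends on $X_j$. It does apply to the larger set $\mathcal A_t(J\cup\{j\})$. This gives an inequality that links subsets of size $k$ to subsets of size $k+1$. The system does not close at any fixed size, but it has an explicit supersolution that is affine in $J$.

The same argument gives exponential tails.

**Theorem 2.** *Under Conditions 1.1 and 1.2, for every fixed schedule, every $J$ and every integer $p\ge1$,*
$$\Big\|\max_{t\le T}D_t(J)\Big\|_{L^p}\le G\gamma e^{\Lambda\tau}\big(|J|+p-1+p\Lambda\tau\big).$$
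*In particular, with probability at least $1-\delta$,*
$$\max_{i}D_T(\{i\})\le e\lceil\log(n/\delta)\rceil(1+\Lambda\tau)\,G\gamma e^{\Lambda\tau}.$$

The second bound holds even if the replaced observation and its replacement are chosen after seeing $S$.

If $f$ is bounded and nothing more, a flatness term takes the place of Condition 1.3. Let $\epsilon\sim N(0,\sigma^2I_d)$ and $f_\sigma(x,\theta)=\mathbb Ef(x,\theta+\epsilon)$. Let $\xi_\sigma$ be the generalization error for $f$ minus that for $f_\sigma$. This is the flatness term of Xiong et al. (2025).

**Corollary 1.** *In the Euclidean case, suppose that Conditions 1.1 and 1.2 hold and that $|f|\le c_0$. For every spread schedule,*
$$|ge|\le|\xi_\sigma|+\frac{c_0G\Psi}{n\sigma}.$$

**Remark 3.** If $\xi_\sigma=O(\sigma^2)$, the choice $\sigma=n^{-1/3}$ gives $O(n^{-2/3})$ for fixed $\tau$. So the rate proposed by Xiong et al. holds under Condition 1.2. Under Condition 1.3 as well, it improves to $1/n$.

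### 2.4 Upper Bound of $ge$ under Weak Convexity on Average

When $\sum_t\eta_t^2$ is bounded, only the concave part of the loss contributes to exponential growth. Let $\omega(x,\mathcal A)$ be the least $\omega\ge0$ such that
$$\langle g(x,\theta)-g(x,\theta'),\theta-\theta'\rangle\ge-\omega\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\mathcal A.$$

**Condition 2.1.** $\mathbb E\,\omega(X,\mathcal A)\le\lambda\,\nu(\mathcal A)$ for every admissible $\mathcal A$.

**Theorem 3.** *In the Euclidean case, suppose that Conditions 1.1–1.3 and 2.1 hold. Put $\beta=4\lambda\tau+3\Lambda^2\sum_t\eta_t^2$. For every fixed schedule,*
$$|ge|\le LG\,e^{\beta/2}\Big[3(1+\beta)\gamma+\frac1b\Big(\sum_t\eta_t^2\Big)^{1/2}\Big].$$

**Remark 4.** Subgradients of convex losses have $\lambda=0$. If also $\Lambda^2\sum_t\eta_t^2=O(1)$, there is no exponential factor, and the term $(\sum_t\eta_t^2)^{1/2}$ of Bassily et al. (2020) is divided by $b$. For example, $n$ full-batch steps of size $n^{-1/2}$ give $ge=O(n^{-1/2})$. Without Condition 1.2, gradient descent with these parameters can overfit by a constant (Amir et al., 2021).

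### 2.5 The Exact First-Order Term of $ge$

Consider the Euclidean case with $\Theta=\mathbb R^d$. Put $\bar g(\theta)=\mathbb Eg(X,\theta)$ and $\mathring g=g-\bar g$. The population trajectory is
$$\bar\theta_0=\theta_0,\qquad\bar\theta_t=\bar\theta_{t-1}-\eta_t\bar g(\bar\theta_{t-1}).$$

**Condition 3.1.** For all $x,\theta,\theta'$,
$$f(x,\theta)-f(x,\theta')=\int_0^1\big\langle g(x,\theta'+s(\theta-\theta')),\theta-\theta'\big\rangle\,ds.$$

**Condition 3.2.** Each $\bar\theta_t$ lies in $\Theta_0$, and there are matrices $H_t$ such that, for all $\theta$,
$$\|\bar g(\theta)-\bar g(\bar\theta_t)-H_t(\theta-\bar\theta_t)\|\le\rho\|\theta-\bar\theta_t\|^2.$$

Condition 3.1 says that $f$ is the training loss. Backpropagation through a ReLU network satisfies it (Bolte and Pauwels, 2021). Condition 3.2 concerns only the population risk, and $H_t$ is its Hessian at $\bar\theta_t$. Define
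$$\Phi_t=(I-\eta_TH_{T-1})\cdots(I-\eta_{t+1}H_t),\qquad\Phi_T=I.$$

**Theorem 4.** *Suppose that Conditions 1.1, 1.2, 3.1 and 3.2 hold. There is an absolute constant $C$ such that, for every fixed schedule,*
$$\Big|ge-\frac1n\sum_{t=1}^T\eta_t\,\mathbb E\big\langle\mathring g(X,\bar\theta_T),\Phi_t\,\mathring g(X,\bar\theta_{t-1})\big\rangle\Big|\le C(\Lambda+\rho G\tau)G^2e^{6\Lambda\tau}\sqrt n\,\gamma^2.$$
*For fixed $\tau$ and $\gamma=\tau/n$, the remainder is $O(n^{-3/2})$.*

**Remark 5.** The leading term depends on neither the size nor the order of the batches. Suppose that the trajectory rests at a minimum with Hessian $H\succ0$ and gradient covariance $\Sigma$. For a small constant step $\eta$, the coefficient of $1/n$ is
$$\mathrm{tr}\big[H^{-1}(I-(I-\eta H)^T)\Sigma\big],$$
which tends to Takeuchi's $\mathrm{tr}(H^{-1}\Sigma)$ as the number of steps $T$ grows. Covariance formulas of this form are classical for smooth estimators in fixed dimension (Takeuchi, 1976; Konishi and Kitagawa, 1996). The new content of Theorem 4 is that the formula holds for discontinuous gradients, with an error that does not involve $d$.

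### 2.6 Lower Bounds of $ge$

**Theorem 5.** *The following hold for full-batch descent in the Euclidean case, with $g$ the gradient of $f$ wherever it exists.*

*(a) Fix $G,\Lambda>0$ and the step sizes. There is a piecewise linear loss on $\mathbb R$ that satisfies Conditions 1.1–1.3 with $L=G/4$, and for which*
$$\lim_{n\to\infty}n\cdot ge=\frac{LG}{2}\cdot\frac{P-1}{\Lambda}\ge\frac{LG\,\Psi}{2(1+\Lambda\tau)}.$$

*(b) For every $n$ there is a smooth loss, with gradient bounded by an absolute constant, such that*
$$\mathbb E\|g(X,\theta)-g(X,\theta')\|^2\le\|\theta-\theta'\|^2\qquad\text{for all }\theta,\theta',$$
*and yet $ge\ge1/2$ after two steps of size one.*

*(c) For every odd $n$ there is a smooth loss on $\mathbb R$, with $|f|\le6$ and $|f'|\le2$, such that after two steps of size $1/2$,*
$$ge\ge\frac1{4\sqrt n},\qquad f''(\cdot,\theta_2)=0,\qquad|\xi_\sigma|\le8\sigma e^{-1/(8\sigma^2)}\quad\text{for all }\sigma>0.$$

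**Remark 6.** By (a), neither the rate $1/n$ nor the exponent in (5) can be improved. The second derivative of that loss vanishes almost everywhere, so the exponential growth comes entirely from kinks. In particular, $H_t$ in Theorem 4 cannot be replaced by an average of Hessians computed by automatic differentiation. By (b), the supremum in Condition 1.2 cannot be moved outside the expectation.

**Remark 7.** The loss in (c) satisfies the hypotheses of Theorems 3 and 4 of Xiong et al. (2025). With $\sigma=n^{-1/3}$, those theorems would give $ge=O(n^{-2/3})$, so they do not hold as stated. Their proof treats the noise $\epsilon_{t}$ as independent of the perturbed iterate $\theta_{t}+\epsilon_{t}$.

## 3 Generalization Error Bounds for Clipped SGD

Clipping removes the need for Condition 1.1. In the Euclidean case, let $\hat g_t=b^{-1}\sum_{j\in M_t}g(X_j,\theta_{t-1})$. For a threshold $A>0$, replace (3) by
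$$\theta_t=\Pi\big(\theta_{t-1}-\eta_t\min\{1,A/\|\hat g_t\|\}\,\hat g_t\big).$$

**Theorem 6.** *For clipped SGD, Theorems 1 and 2 and Corollary 1 hold without Condition 1.1, with $G=2Ab$. In particular, under Conditions 1.2 and 1.3 and a spread schedule,*
$$|ge|\le\frac{2LAb\,\tau e^{\Lambda\tau}}{n}.$$

**Remark 8.** The gradient itself need not have any moments. Only its oscillation must have a first moment. The factor $Ab/n$ is the one proposed by Xiong et al. (2025).

## 4 Application to ReLU Networks

In this section $X=(x,y)$, with $x$ in the unit ball of $\mathbb R^{d_0}$ and $y=\pm1$. A network with output $F$ is trained on $\ell(F,y)$. The derivative $\ell'$ in $F$ is bounded by one and 1-Lipschitz, as for the logistic loss.

We first allow $h$ hidden layers of arbitrary widths $m_1,\dots,m_h$, and put $m_{h+1}=1$. The pre-activations are
$$z^1_v=\langle W^1_v,x\rangle+a^1_v,\qquad z^l_v=\frac1{m_{l-1}}\sum_uW^l_{vu}(z^{l-1}_u)_++a^l_v,\qquad F=z^{h+1}.$$
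The blocks are the vectors $W^1_v$, the scalars $W^l_{vu}$ for $l\ge2$, and the biases $a^l_v$. Their weights $\pi_c$ are $1/m_1$, $1/(m_lm_{l-1})$ and $1/m_l$. Each block is projected onto the ball of radius $B\ge1$.

Block $c$ of $g$ is $\pi_c^{-1}$ times the backpropagated derivative. These are the mean-field learning rates (Nguyen and Pham, 2023), under which pre-activations can move by a constant at every width.

**Condition 4.1.** Almost surely, for every $t\le T$, every unit $(l,v)$ and every $r\ge0$,
$$\mu\{(x,y):|z^l_v(x,\theta_t)|\le r\}\le\kappa r.$$

**Theorem 7.** *Suppose that Condition 4.1 holds and that the schedule is spread. For both the training loss and the 0–1 loss $\mathbf 1\{yF\le0\}$,*
$$|ge|\le\frac{C(1+\kappa)\,\tau\,e^{C(1+\kappa)\tau}}{n},$$
*where $C$ depends only on $h$ and $B$.*

**Remark 9.** Condition 4.1 concerns pre-activations on fresh data. It makes no assumption on where the training points lie. If $x$ has a bounded density, the inequality in it holds with some finite $\kappa$ on every compact subset of an open set of parameters of full measure (Section 6.8). Rescaling blocks changes only constants, so the ordinary parametrization is covered too, with $C$ then depending on the widths.

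With one hidden layer, anti-concentration follows from a smoothed model of the inputs. Let
$$F=\frac1m\sum_{u=1}^ms_u\langle W_u,x\rangle_+,$$
where the numbers $s_u\in[-1,1]$ are fixed. We use no projection, blocks $W_u$ of weight $1/m$, and
$$g^u=\ell'(F,y)\,s_u\mathbf 1\{\langle W_u,x\rangle>0\}\,x.$$

**Theorem 8.** *Let $x=x_0+\varsigma U$ with $0<\varsigma\le1$. Here $\|x_0\|\le1-\varsigma$, and $U$ is uniform on the unit ball and independent of $x_0$. The law of $x_0$ and the labels are arbitrary. Suppose that $\|W_u\|\ge\sqrt{d_0}/2+\tau$ for all $u$ at initialization. Then, for every width and every spread schedule, the training loss satisfies*
$$|ge|\le\frac{2\tau e^{(1+3/\varsigma)\tau}}{n}.$$
*The same bound holds for $\int_{\mathbb R}|ge(\alpha)|\,d\alpha$, where $ge(\alpha)$ is the generalization error for the 0–1 loss $\mathbf 1\{y(F-\alpha)\le0\}$.*

Standard Gaussian weights meet the requirement with high probability when $d_0\gg\tau^2+\log m$.

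## 5 Conclusions

The basic stability bound for non-convex SGD does not need smooth individual losses. Smoothness on average gives the same rate in $n$ and the same exponent in time, for discontinuous gradients and losses and in any dimension. When the population risk is sufficiently smooth, the leading term of the generalization error is an explicit covariance along the population trajectory.

Three limitations remain. The upper and lower bounds differ by a factor of order $1+\Lambda\tau$. The general bound is informative only while $\Lambda\tau$ is below about $\log n$, as is (2). For deep networks, Condition 4.1 is a hypothesis, and we have not derived it from the data and the initialization with a constant independent of width.

## 6 Technical Details

We condition on the schedule unless stated otherwise, and write $J+j$ for $J\cup\{j\}$.

### 6.1 Lemmas

For $j\notin J$, put
$$O_{tj}(J)=\min\big\{G,\ \nu\big(g(X_j,\mathcal A_{t-1}(J))\big)\big\}.$$
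This quantity depends only on $S_{J^c}$ and increases with $J$.

**Lemma 1.** *Under Conditions 1.1 and 1.2, $D_0(J)=0$ and*
$$D_t(J)\le D_{t-1}(J)+G\sum_{j\in J}w_{tj}+\sum_{j\notin J}w_{tj}O_{tj}(J).\tag{7}$$
*Moreover, for $j\notin J$,*
$$\mathbb E\big[O_{tj}(J)\mid S_{\{j\}^c}\big]\le\Lambda D_{t-1}(J+j).\tag{8}$$

*Proof.* By (3), $\mathcal A_t(J)$ is contained in the image under $\Pi$ of the Minkowski sum
$$\mathcal A_{t-1}(J)-\sum_{j\in J}w_{tj}\,g(\mathcal X\times\Theta)-\sum_{j\notin J}w_{tj}\,g(X_j,\mathcal A_{t-1}(J)).$$
The functional $\nu$ is monotone, homogeneous and subadditive, and $\Pi$ does not increase it. Together with Condition 1.1, this gives (7).

For (8), note that $\mathcal A_{t-1}(J)\subset\mathcal A_{t-1}(J+j)$. The larger set is determined by $S_{\{j\}^c}$. It is almost surely admissible, because it contains $\theta_{t-1}$. Given $S_{\{j\}^c}$, the observation $X_j$ has law $\mu$, so Condition 1.2 applies. ∎

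**Lemma 2.** *Let $\beta_1,\dots,\beta_T\ge0$ have sum $\beta$, let $N$ be Poisson with mean $\beta$, and let $q\ge1$ be an integer. Suppose that nonnegative numbers satisfy*
$$\psi_t(k)\le\phi(k)+\sum_{s=1}^t\beta_s\psi_{s-1}(k+q)\qquad(0\le t\le T,\ k\ge0).$$
*Then $\psi_T(k)\le e^\beta\,\mathbb E\phi(k+qN)$. Also, for $a\ge0$ and integers $p\ge1$,*
$$\mathbb E(a+N)^p\le(a+\beta+p-1)^p.$$

*Proof.* Substitute the inequality into itself. The time index strictly decreases, so the process stops and gives
$$\psi_T(k)\le\sum_{l\ge0}\phi(k+ql)\sum_{s_1>\dots>s_l}\beta_{s_1}\cdots\beta_{s_l}\le\sum_{l\ge0}\phi(k+ql)\frac{\beta^l}{l!}.$$
The moment bound follows by induction on $p$ from
$$\mathbb E(a+N)^p=a\,\mathbb E(a+N)^{p-1}+\beta\,\mathbb E(a+1+N)^{p-1}\le(a+\beta)\,\mathbb E(a+1+N)^{p-1}.\qquad∎$$

### 6.2 Proof of Theorem 1 and Corollary 1

By Lemma 1,
$$\mathbb ED_t(J)\le\mathbb ED_{t-1}(J)+G\sum_{j\in J}w_{tj}+\Lambda\sum_{j\notin J}w_{tj}\,\mathbb ED_{t-1}(J+j).\tag{9}$$
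Define
$$P_t=\prod_{s\le t}(1+\Lambda\eta_s),\qquad a_{tj}=\sum_{s\le t}\frac{w_{sj}}{P_s},\qquad c_t=\Lambda\sum_{s\le t}\frac{P_{s-1}}{P_s}\sum_{j=1}^nw_{sj}a_{s-1,j}.$$
We claim that, for all $J$ simultaneously,
$$\mathbb ED_t(J)\le GP_t\Big(\sum_{j\in J}a_{tj}+c_t\Big).\tag{10}$$
This is clear for $t=0$. Assume it at time $t-1$ and insert it in (9). Since $\sum_jw_{tj}=\eta_t$, the right side of (9) is at most
$$G(1+\Lambda\eta_t)P_{t-1}\Big(\sum_{j\in J}a_{t-1,j}+c_{t-1}\Big)+G\sum_{j\in J}w_{tj}+G\Lambda P_{t-1}\sum_{j=1}^nw_{tj}a_{t-1,j}.$$
This equals the right side of (10), which proves the claim.

Now average over $J=\{i\}$ and over the schedule. We have $\sum_ia_{Ti}=\sum_s\eta_s/P_s$. The schedule is spread and $\Lambda\eta_r/P_r=1/P_{r-1}-1/P_r$, so
$$\Lambda\,\mathbb E\sum_jw_{sj}a_{s-1,j}=\sum_{r<s}\frac{\Lambda\eta_r\eta_s}{b^2P_r}\,\mathbb E|M_r\cap M_s|\le\frac{\eta_s}{n}\Big(1-\frac1{P_{s-1}}\Big).$$
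Consequently
$$\frac1n\sum_i\mathbb ED_T(\{i\})\le\frac{GP_T}{n}\sum_s\Big(\frac{\eta_s}{P_s}+\frac{\eta_s(P_{s-1}-1)}{P_s}\Big)=\frac{G\Psi}{n}.$$

The $i$th term of (4) is at most $\mathbb E\,\mathrm{diam}\,f(X_i,\mathcal A_T(\{i\}))$ in absolute value. The set is admissible and independent of $X_i$, so Condition 1.3 bounds this by $L\,\mathbb ED_T(\{i\})$. This proves Theorem 1.

For the corollary, let $v$ be a unit vector. Then
$$|\langle\nabla f_\sigma(x,\theta),v\rangle|=\sigma^{-2}\big|\mathbb E[f(x,\theta+\epsilon)\langle\epsilon,v\rangle]\big|\le c_0/\sigma.$$
Apply Theorem 1 to $f_\sigma$ with $L=c_0/\sigma$. ∎

### 6.3 Proof of Theorem 2

List the pairs $(t,j)$ with $j\in M_t$ in order of nondecreasing $t$. Let $(t_r,j_r)$ be the $r$th pair, and abbreviate $w_r=w_{t_rj_r}$ and $O_r=O_{t_rj_r}$. Put
$$U_r(J)=G\gamma|J|+\sum_{r'\le r:\ j_{r'}\notin J}w_{r'}O_{r'}(J).$$
This depends only on $S_{J^c}$. By (7), $D_t(J)\le U_r(J)$ whenever $r\ge tb$.

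If $j_r\in J$, then $U_r(J)=U_{r-1}(J)$. Suppose that $j=j_r\notin J$. The terms of $U_r(J)$ that belong to observation $j$ sum to at most $G\gamma$. The other terms can only increase when $j$ is added to $J$. Hence
$$U_r(J)\le U_{r-1}(J+j).$$
Also $D_{t_r-1}(J+j)\le U_{r-1}(J+j)$, and $U_{r-1}(J+j)$ does not depend on $X_j$. By convexity and (8),
$$\mathbb E\big[U_r(J)^p-U_{r-1}(J)^p\big]\le p\,w_r\,\mathbb E\big[U_{r-1}(J+j)^{p-1}O_r(J)\big]\le p\Lambda w_r\,\mathbb EU_{r-1}(J+j)^p.$$

Sum over $r$. The numbers $\psi_r(k)=\max_{|J|\le k}\mathbb EU_r(J)^p$ then satisfy the hypothesis of Lemma 2, with $q=1$, $\phi(k)=(G\gamma k)^p$ and $\beta=p\Lambda\tau$. Thus
$$\psi_{Tb}(k)\le e^{p\Lambda\tau}(G\gamma)^p(k+p\Lambda\tau+p-1)^p,$$
which is the first claim. The second follows from Markov's inequality with $p=\lceil\log(n/\delta)\rceil$ and a union bound over $i$. ∎

### 6.4 Proof of Theorem 3

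Take two runs whose samples agree with $S$ outside $J$. In one step, the observations in $J$ change the distance between the runs by at most $G\sum_{j\in J}w_{tj}$. Expanding the square for the other observations gives
$$D_t(J)\le\big(D_{t-1}(J)^2+V_t(J)\big)^{1/2}+G\sum_{j\in J}w_{tj},$$
where
$$V_t(J)=2D_{t-1}(J)\sum_{j\notin J}w_{tj}\,\omega(X_j,\mathcal A_{t-1}(J))+\Big(\sum_{j\notin J}w_{tj}O_{tj}(J)\Big)^2.$$
By induction and the triangle inequality in $\mathbb R^2$,
$$D_t(J)\le G\gamma|J|+\Big(\sum_{s\le t}V_s(J)\Big)^{1/2}.\tag{11}$$

Put $\psi_t(k)=\max_{|J|\le k}\mathbb ED_t(J)^2$. Fix $|J|\le k$ and write $\psi=\psi_{s-1}(k+2)$. We bound the three parts of $\mathbb EV_s(J)$.

- In the $j$th term of the first sum, enlarge $J$ to $J+j$ and use Condition 2.1. The total is at most $2\lambda\eta_s\psi$.
- In an off-diagonal term of the square, enlarge $J$ to $J+i+j$. Then $X_i$, $X_j$ and the set are independent. The total is at most $\Lambda^2\eta_s^2\psi$.
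- On the diagonal, use $O_{sj}^2\le GO_{sj}$ and (8). The total is at most $\eta_s^2G\Lambda\sqrt\psi/b\le\eta_s^2(G^2/b^2+\Lambda^2\psi)/2$.

Squaring (11) now gives
$$\psi_t(k)\le2G^2\gamma^2k^2+\frac{G^2}{b^2}\sum_{s\le T}\eta_s^2+\sum_{s\le t}(4\lambda\eta_s+3\Lambda^2\eta_s^2)\,\psi_{s-1}(k+2).$$
Apply Lemma 2 with $q=2$. Since $\mathbb E(1+2N)^2\le4(1+\beta)^2$,
$$\psi_T(1)\le G^2e^\beta\Big[8(1+\beta)^2\gamma^2+\frac1{b^2}\sum_s\eta_s^2\Big].$$
Finally, $|ge|\le L\,\psi_T(1)^{1/2}$ by (4) and Condition 1.3. ∎

### 6.5 Proof of Theorem 4

Put $e_t=\theta_t-\bar\theta_t$ and
$$\Delta=4(1+\Lambda\tau)G\gamma e^{\Lambda\tau},\qquad \mathcal E=4e^{\Lambda\tau}\sqrt n\,\Delta.$$
Theorem 2 gives $\|D_t(\{i\})\|_{L^4}\le\Delta$, and Condition 1.1 gives $\|\mathring g\|\le G$. Condition 1.2 for two-point sets gives $\|\bar g(\theta)-\bar g(\theta')\|\le\Lambda\|\theta-\theta'\|$ whenever one of the points lies in $\Theta_0$. Hence $\|H_t\|\le\Lambda$ and $\|\Phi_t\|\le e^{\Lambda\tau}$.

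*Step 1: $\|e_t\|_{L^4}\le\mathcal E$.* The Doob martingale of $\theta_t$ has differences
$$d_i=\mathbb E[\theta_t-\theta_t^{(i)}\mid X_1,\dots,X_i],$$
and each has $L^4$ norm at most $\Delta$. Burkholder's (1988) inequality for martingales in a Hilbert space states that
$$\Big\|\sum_i d_i\Big\|_{L^4}\le3\Big\|\Big(\sum_i\|d_i\|^2\Big)^{1/2}\Big\|_{L^4}.$$
Therefore $\|e_t-\mathbb Ee_t\|_{L^4}\le3\sqrt n\,\Delta$.

Condition 1.2 for the set $\mathcal A_{t-1}(\{j\})$ shows that $\mathbb Eg(X_j,\theta_{t-1})$ is within $\Lambda\Delta$ of $\mathbb Eg(X_j,\theta^{(j)}_{t-1})=\mathbb E\bar g(\theta_{t-1})$. It follows that
$$\|\mathbb Ee_t\|\le\|\mathbb Ee_{t-1}\|+\Lambda\eta_t\big(\Delta+\mathbb E\|e_{t-1}\|\big)\le(1+\Lambda\eta_t)\|\mathbb Ee_{t-1}\|+4\Lambda\eta_t\sqrt n\,\Delta.$$
So $\|\mathbb Ee_t\|\le4\sqrt n\,\Delta(e^{\Lambda\tau}-1)$, and the claim follows.

*Step 2: linearizing the loss.* Let $\mathcal B_i$ be the convex hull of $\mathcal A_T(\{i\})\cup\{\bar\theta_T\}$. It is admissible and independent of $X_i$, and its diameter is at most $D_T(\{i\})+\|e_T\|$. By Condition 3.1,
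$$\big|f(X_i,\theta_T^{(i)})-f(X_i,\theta_T)-\langle g(X_i,\bar\theta_T),\theta_T^{(i)}-\theta_T\rangle\big|\le D_T(\{i\})\,\nu(g(X_i,\mathcal B_i)).$$
Conditioning on $S_{\{i\}^c}$ shows that the right side has mean at most $\Lambda\Delta(\Delta+\mathcal E)$.

Since $\theta_T^{(i)}$ is independent of $X_i$ and has the law of $\theta_T$,
$$\mathbb E\langle g(X_i,\bar\theta_T),\theta_T^{(i)}-\theta_T\rangle=-\mathbb E\langle\mathring g(X_i,\bar\theta_T),e_T\rangle.$$
Put $\zeta=n^{-1}\sum_i\mathring g(X_i,\bar\theta_T)$. Then (4) gives
$$\big|ge+\mathbb E\langle\zeta,e_T\rangle\big|\le2\Lambda\Delta\mathcal E.\tag{12}$$

*Step 3: linearizing the dynamics.* By (3) and Condition 3.2,
$$-e_T=\sum_t\Phi_t\Big[\sum_jw_{tj}\,\mathring g(X_j,\theta_{t-1})+\eta_tQ_t\Big],\qquad\|Q_t\|\le\rho\|e_{t-1}\|^2.$$
Split $\mathring g(X_j,\theta_{t-1})=\mathring g(X_j,\bar\theta_{t-1})+Y_{tj}+Z_{tj}$, where
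$$Y_{tj}=\mathring g(X_j,\theta_{t-1})-\mathring g(X_j,\theta^{(j)}_{t-1}),\qquad Z_{tj}=\mathring g(X_j,\theta^{(j)}_{t-1})-\mathring g(X_j,\bar\theta_{t-1}).$$
By independence, the terms $\mathring g(X_j,\bar\theta_{t-1})$ contribute exactly the leading term of the theorem to $-\mathbb E\langle\zeta,e_T\rangle$.

Let $\zeta_{-j}$ be $\zeta$ without its $j$th summand. Both $\zeta$ and $\zeta_{-j}$ have $L^2$ norm at most $G/\sqrt n$. There are three error terms.

- We have $\mathbb E[\|Y_{tj}\|\mid S_{\{j\}^c}]\le2\Lambda D_{t-1}(\{j\})$ and $\|\zeta\|\le\|\zeta_{-j}\|+G/n$. Hence $\mathbb E[\|\zeta\|\|Y_{tj}\|]\le4\Lambda G\Delta/\sqrt n$.
- Given the sample that defines $\theta^{(j)}$, the vector $Z_{tj}$ has mean zero and $\zeta_{-j}$ is fixed. Only the $j$th summand of $\zeta$ contributes, so $|\mathbb E\langle\zeta,\Phi_tZ_{tj}\rangle|\le2e^{\Lambda\tau}\Lambda G\mathcal E/n$.
- By Cauchy–Schwarz and Step 1, $\mathbb E[\|\zeta\|\|Q_t\|]\le\rho G\mathcal E^2/\sqrt n$.

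Together with (12), the total error is at most
$$2\Lambda\Delta\mathcal E+\frac{G\tau e^{\Lambda\tau}}{\sqrt n}\Big(4\Lambda\Delta+\frac{2\Lambda\mathcal E}{\sqrt n}+\rho\mathcal E^2\Big)\le C(\Lambda+\rho G\tau)e^{3\Lambda\tau}\sqrt n\,\Delta^2.$$
Here we used $G\tau\le nG\gamma\le n\Delta$. Finally, $(1+u)^2\le2e^u$ gives $\Delta^2\le32G^2\gamma^2e^{3\Lambda\tau}$. ∎

### 6.6 Proof of Theorem 5

In all three parts $\theta_0=0$ and there is no projection.

*Part (a).* Put $r=G/(4\Lambda)$. Let $X=(Y,U)$, where $Y$ is a uniform sign and $U$ is independent and uniform on $[-r,r]$. Define
$$f(X,\theta)=-\tfrac G4\big(Y\theta+|\theta-U|\big),\qquad g(X,\theta)=-\tfrac G4\big(Y+\mathrm{sign}(\theta-U)\big).$$
The range of $g$ has diameter $G$. On a set $\mathcal A$, the oscillation of $g(X,\cdot)$ is at most $G/2$, and it is zero unless $U\in[\inf\mathcal A,\sup\mathcal A]$. This gives Condition 1.2 with constant $G/(4r)=\Lambda$. Condition 3.1 is clear. Since $\mathbb E|g(X,\theta)|=G/4$ for all $\theta$, Condition 1.3 holds with $L=G/4$.

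We have $\bar g(\theta)=-\Lambda\theta$ on $[-r,r]$, and $|\bar g(\theta)+\Lambda\theta|\le\Lambda\theta^2/r$ everywhere. So $\bar\theta_t=0$, and Condition 3.2 holds with $H_t=-\Lambda$. The variance of $g(X,0)$ is $G^2/8=LG/2$. Theorem 4 gives the limit, and (6) gives the inequality.

*Part (b).* Let $X$ be uniform on $\{1,\dots,K\}$. Use a space with an orthonormal basis made of one vector $\mathbf e_x$ for each $x\le K$ and one vector $\mathbf e_V$ for each $n$-element subset $V\subset\{1,\dots,K\}$. Put
$$p_V=\frac1n\sum_{x\in V}\mathbf e_x,\qquad q_V=2p_V+\mathbf e_V.$$
Let $\chi(\theta)=\chi_0(\|\theta\|^2)$, where $\chi_0$ is a fixed smooth function that equals one near zero and vanishes on $[1,\infty)$. Define
$$f(x,\theta)=-\langle\mathbf e_x,\theta\rangle-\sum_{V\ni x}\Big[\langle\mathbf e_V,\theta\rangle\,\chi\big(2n(\theta-p_V)\big)+\chi\big(4(\theta-q_V)\big)\Big].$$

The bumps have disjoint supports, and none of these contains the origin. Hence $\|\nabla f\|\le C$ and $\|\nabla^2f\|\le Cn$, with $C$ absolute. At each $\theta$, the Hessian is nonzero for at most $n$ values of $x$. Thus $\mathbb E\|\nabla^2f(X,\theta)\|^2\le C^2n^3/K$. For large $K$, integrating along segments gives the mean-square bound.

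With probability at least $1-n^2/K$, the observations are distinct and form a set $V$. Then $\theta_1=p_V$ and $\theta_2=q_V$, and
$$R(\theta_2)-R_S(\theta_2)=(1+2/n)(1-n/K).$$
On the complementary event this difference is bounded by an absolute constant. So $ge\ge1/2$ for large $K$.

*Part (c).* Mollify $\min\{|\theta|,3\}$ and $\max\{-3,\min\{\theta,3\}\}$ with a symmetric kernel supported in $[-1/(2n),1/(2n)]$. Call the results $a$ and $u$. Then $u(\theta)=\theta$ for $|\theta|\le2$, and $a(\theta)=|\theta|$ for $1/(2n)\le|\theta|\le2$. Also $a'(0)=0$.

Let $X$ be a uniform sign, and put $f(x,\theta)=-a(\theta)-xu(\theta)$. Since $n$ is odd, the sample mean satisfies $|\bar X|\ge1/n$. Hence
$$\theta_1=\bar X/2,\qquad\theta_2=\bar X+\mathrm{sign}(\bar X)/2.$$
By Hölder's inequality and $\mathbb E\bar X^4\le3/n^2$,
$$ge=\mathbb E[\bar X\theta_2]\ge\tfrac12\mathbb E|\bar X|\ge\frac1{2\sqrt{3n}}\ge\frac1{4\sqrt n}.$$
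Each $f(x,\cdot)$ is 2-Lipschitz, and it is affine within distance $1/2$ of $\theta_2$. Therefore
$$|f_\sigma(x,\theta_2)-f(x,\theta_2)|\le4\,\mathbb E\big[|\epsilon|\mathbf 1\{|\epsilon|>1/2\}\big]\le4\sigma e^{-1/(8\sigma^2)}.$$
Applying this to both risks gives the bound on $\xi_\sigma$. ∎

### 6.7 Proof of Theorem 6

The proofs of Theorems 1 and 2 and of Corollary 1 use the update rule and Condition 1.1 only through (7). It is therefore enough to prove (7) with $G=2Ab$.

If $M_t$ meets $J$, the diameter grows by at most $2A\eta_t\le G\sum_{j\in J}w_{tj}$.

Suppose that $M_t$ does not meet $J$. Clipping is the projection onto a ball of radius $A$, so it is 1-Lipschitz. The diameter then grows by at most
$$\eta_t\min\Big\{2A,\ \frac1b\sum_{j\in M_t}\nu\big(g(X_j,\mathcal A_{t-1}(J))\big)\Big\}\le\sum_{j\in M_t}w_{tj}O_{tj}(J).\qquad∎$$

### 6.8 Proof of Theorem 7 and Remark 9

In this proof $C$ depends only on $h$ and $B$. Backpropagation computes
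$$q^{h+1}=\ell'(F,y),\qquad q^l_u=\mathbf 1\{z^l_u>0\}\,\frac1{m_{l+1}}\sum_vW^{l+1}_{vu}q^{l+1}_v.$$
The blocks of $g$ that belong to $W^1_v$, $W^l_{vu}$ and $a^l_v$ are $q^1_vx$, $q^l_v(z^{l-1}_u)_+$ and $q^l_v$. On $\Theta$ we have $|z^l_v|\le(2B)^l$ and $|q^l_v|\le B^h$. The weights $\pi_c$ sum to $2(h+1)$, so Condition 1.1 holds with $G=C$.

Let $\Theta_0$ be the set of parameters that satisfy the inequalities of Condition 4.1. Fix an admissible $\mathcal A$ and a point $\theta^0\in\mathcal A\cap\Theta_0$. Write $\mathrm{osc}$ for the diameter of the range over $\mathcal A$. Define
$$r^1_v=\mathrm{osc}\,W^1_v+\mathrm{osc}\,a^1_v,\qquad r^l_v=\frac1{m_{l-1}}\sum_u\Big[(2B)^{l-1}\mathrm{osc}\,W^l_{vu}+Br^{l-1}_u\Big]+\mathrm{osc}\,a^l_v.$$
These numbers do not depend on $x$. Induction on $l$ gives
$$\mathrm{osc}\,z^l_v\le r^l_v\quad\text{for every }x,\qquad \frac1{m_l}\sum_vr^l_v\le C\nu(\mathcal A).$$
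The sign of $z^l_v$ can vary on $\mathcal A$ only if $|z^l_v(x,\theta^0)|\le r^l_v$. This event has probability at most $\kappa r^l_v$.

We have $\mathrm{osc}\,q^{h+1}\le r^{h+1}$. For $l\le h$, the product rule for oscillations gives
$$\mathbb E\,\mathrm{osc}\,q^l_u\le C\kappa r^l_u+\frac{C}{m_{l+1}}\sum_v\big[\mathrm{osc}\,W^{l+1}_{vu}+\mathbb E\,\mathrm{osc}\,q^{l+1}_v\big].$$
Backward induction on $l$ yields $m_l^{-1}\sum_u\mathbb E\,\mathrm{osc}\,q^l_u\le C(1+\kappa)\nu(\mathcal A)$.

The blocks $q^1_vx$ and $q^l_v$ have oscillation at most $\mathrm{osc}\,q^1_v$ and $\mathrm{osc}\,q^l_v$. The block $q^l_v(z^{l-1}_u)_+$ has oscillation at most $C(\mathrm{osc}\,q^l_v+r^{l-1}_u)$. Summing with the weights $\pi_c$ gives Condition 1.2 with $\Lambda=C(1+\kappa)$.

The training loss oscillates by at most $r^{h+1}$. The 0–1 loss varies on $\mathcal A$ with probability at most $\kappa r^{h+1}$. So Condition 1.3 holds for both with $L=C(1+\kappa)$, and Theorem 1 applies.

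For Remark 9, note that at each $x$ the pre-activation $z^l_v$ equals one of finitely many affine functions $\langle\alpha,x\rangle+\alpha_0$, one for each activation pattern. Their coefficients are polynomials in $\theta$. The polynomial $\alpha_0$ is not identically zero, because it contains the term $a^l_v$. If $x$ has a bounded density on the unit ball, then
$$\mathbb P\big(|\langle\alpha,x\rangle+\alpha_0|\le r\big)\le C'r/|\alpha_0|,$$
with $C'$ depending on $d_0$ and the density bound. When $\|\alpha\|\ge|\alpha_0|/2$, this follows from the volume of a slab. Otherwise the event is empty for $r<|\alpha_0|/2$. A union bound over patterns gives a finite $\kappa$ on every compact set where none of the polynomials $\alpha_0$ vanishes. ∎

### 6.9 Proof of Theorem 8

Since $\|g^u\|\le1$, Condition 1.1 holds with $G=2$, and each $W_u$ moves by at most $\tau$. The iterates therefore stay in
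$$\Theta_0=\big\{\min_u\|W_u\|\ge\sqrt{d_0}/2\big\}.$$
A one-dimensional marginal of $U$ has density at most
$$\frac{\Gamma(d_0/2+1)}{\sqrt\pi\,\Gamma((d_0+1)/2)}\le\sqrt{d_0/\pi}.$$
Conditioning on $x_0$ gives $\mathbb P(|\langle W,x\rangle|\le r)\le3r/\varsigma$ whenever $\|W\|\ge\sqrt{d_0}/2$.

Let $\mathcal A$ be admissible, let $\theta^0=(W_u^0)_u\in\mathcal A\cap\Theta_0$, and put $r_u=\mathrm{osc}\,W_u$. Then
$$\mathrm{osc}\,F\le\frac1m\sum_ur_u=\nu(\mathcal A),\qquad \mathrm{osc}\,g^u\le\nu(\mathcal A)+\mathbf 1\{|\langle W^0_u,x\rangle|\le r_u\}.$$
So $L=1$ and $\Lambda=1+3/\varsigma$, and Theorem 1 gives the first claim.

For the second claim, use (4) and the identity
$$\int_{\mathbb R}\big|\mathbf 1\{y(F-\alpha)\le0\}-\mathbf 1\{y(F'-\alpha)\le0\}\big|\,d\alpha=|F-F'|.$$
They give $\int|ge(\alpha)|\,d\alpha\le n^{-1}\sum_i\mathbb ED_T(\{i\})$, which is bounded in (5). ∎
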